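\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\T}{\mathcal{S}}
\newcommand{\HS}{\mathcal{H}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sat}{\operatorname{sat}}

\begin{document}

\title{\bf Global Supervisory Control for Uniting Two Output-Feedback Hybrid Controllers under Small-Output Detectability}
\author{Claude}
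\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how to unite a local and a global output-feedback hybrid controller when the target of the second lies in the basin of the first. Sanfelice and Prieur gave a semi-global solution for output-to-state stable closed loops. We construct one well-posed supervisor that works from every initial condition, under weaker hypotheses. Output-to-state stability of the local loop is replaced by two conditions: solutions with small measurements converge, and solutions with measurements below a given level do not escape in finite time. Under a mild condition on the motion inside the target, the first condition is also necessary for supervisors that only monitor the local controller near an asymptotically stable compact set. Our supervisor has a counter that stays bounded along each solution but is never reset, so the stabilized set is not compact. This cannot be avoided in general: we exhibit a plant that satisfies the hypotheses of Sanfelice and Prieur and for which no well-posed hybrid output feedback globally asymptotically stabilizes a compact set with the prescribed plant target.
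\end{abstract}

\section{Introduction}

\subsection*{Background and Motivation}

A controller that performs well near an operating point often fails far from it. The uniting problem asks how to combine such a local controller $\K_0$ with a global controller $\K_1$ that brings the state to where $\K_0$ works. For state feedback, solutions were given in \cite{TK,Prieur,Efimov}. With output feedback, the supervisor must decide when to switch without knowing the state of the plant
\begin{equation}\label{eq:plant}
\dot\xi=f_p(\xi,u),\qquad y_0=h_0(\xi),\qquad y_1=h_1(\xi),\qquad \xi\in\R^{n_p}.
\end{equation}

Prieur and Teel \cite{PT} solved this problem globally for continuous-time controllers with a common target, assuming that the plant is input-output-to-state stable (IOSS). Benabdallah and Hdidi \cite{BH} used IOSS to unite semi-global controllers. The closest work to ours is that of Sanfelice and Prieur \cite{SP}. They allowed hybrid controllers with different targets and assumed only output-to-state stability (OSS) of the two closed loops. Their main result \cite[Theorem 3.5]{SP} is semi-global: the supervisor depends on a compact set of initial conditions. For a global result they return to a norm observer for the plant.

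The obstacle is that the two loops need not share a Lyapunov function. An unsuccessful trial of $\K_0$ can undo the progress made by $\K_1$, and the supervisor cannot tell by how much. This raises two questions. Is global uniting possible without a norm observer for the plant? How much detectability does uniting require?

\subsection*{Contributions}

We keep the setting of \cite{SP}: $\K_0$ locally stabilizes its target, and $\K_1$ makes a second target, lying in the basin of $\K_0$, globally attractive. We ask that the second target be stable along solutions with zero output. Let (D$_c$) be the property that, under $\K_0$, solutions whose output and controller state stay within $c$ of their target values are bounded and converge to the target.

\begin{itemize}
\item {\it Global uniting.} Suppose that (D$_c$) holds for some $c>0$, and that there is no finite escape under $\K_0$ while the measurements stay below a level exceeding those of the hand-over transient. Then one well-posed supervisor gives stability, and convergence from all initial conditions after finitely many switches (Theorem~\ref{thm:main}). These hypotheses follow from those of \cite{SP} and are strictly weaker.

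\item {\it Necessary and sufficient conditions.} Consider controllers that only monitor $\K_0$ near an asymptotically stable compact set, and assume the mild condition (L) below on the motion inside the target. Semi-global uniting, with the controller initially at rest, is possible if and only if (D$_0$) holds. Under the no-escape condition, global uniting is possible if and only if (D$_c$) holds for some $c>0$. For a common target, as in \cite{PT}, the no-escape condition is not needed (Theorem~\ref{thm:iff}).

\item {\it No compact global attractor in general.} The set stabilized in Theorem~\ref{thm:main} is unbounded in the direction of a counter. Theorem~\ref{thm:impossible} gives a forward complete plant that satisfies the hypotheses of \cite{SP} and for which no well-posed hybrid output feedback globally asymptotically stabilizes a compact set with the prescribed plant target. Thus the literal global version of \cite[Theorem 3.5]{SP} is false.
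\end{itemize}

The two-mode architecture, the output filter and the minimum time spent with $\K_1$ come from \cite{PT,SP}. Enlarging a guess after each failure is a classical idea in regulation, adaptive switching and quantized control \cite{Sontag,Martensson,FB,BL}. So is switching when an output crosses an envelope \cite{MD}. The no-escape condition is a form of unboundedness observability \cite{MPD,AS}. Zero-output detectability is a known necessary condition for output-feedback stabilization; see, e.g., \cite{BGSS}.

\subsection*{Organization of the paper}

Section~\ref{sec:prelim} collects the facts on hybrid systems that we use. Section~\ref{sec:main} presents the problem, the supervisor, its nominal properties, its design and its robustness. Section~\ref{sec:examples} contains the examples, including the impossibility result.

We write $\N=\{0,1,\dots\}$, $\ball$ for the closed unit ball, and $|x|_S$ for the Euclidean distance from $x$ to $S$. The classes $\mathcal K$, $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual ones. Functions $\beta\in\mathcal{KL}$ are taken to satisfy $\beta(s,0)\ge s$.

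\section{Hybrid Systems Preliminaries}\label{sec:prelim}

We use the framework of \cite{GST}. A hybrid system $\HS=(C,F,D,G)$ is written
\[
\dot x\in F(x),\quad x\in C;\qquad\qquad x^+\in G(x),\quad x\in D.
\]
Solutions start in $C\cup D$ and are parameterized by the time $t$ and the number of jumps $j$. A solution is \emph{nontrivial} if its domain has more than one point, \emph{complete} if its domain is unbounded, and \emph{maximal} if it cannot be extended. The piece of a solution between $(t',j')$ and $(t,j)$ has \emph{length} $t+j-t'-j'$.

\begin{definition}[well-posed hybrid systems]
$\HS$ is \emph{well posed} if $C$ and $D$ are closed, $F$ and $G$ are outer semicontinuous and locally bounded, $F$ has nonempty convex values on $C$, and $G$ has nonempty values on $D$.
\end{definition}

The \emph{basin} of a compact set $\T$ consists of the points from which all solutions are bounded and all complete solutions converge to $\T$. The set $\T$ is \emph{pre-asymptotically stable} if it is Lyapunov stable and its basin contains a neighborhood of $\T$. It is \emph{globally} so if the basin is the whole space. The prefix ``pre'' is dropped when maximal solutions from the basin are complete.

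The perturbed system $\HS_\delta$ has flow set $C+\delta\ball$, jump set $D+\delta\ball$, and maps
\[
F_\delta(x)=\overline{\rm co}\,F((x+\delta\ball)\cap C)+\delta\ball,\qquad
G_\delta(x)=G((x+\delta\ball)\cap D)+\delta\ball .
\]

\begin{theorem}[{\cite[Proposition 7.5, Theorem 7.12, Lemma 7.20]{GST}}]\label{thm:KL}
Let a compact set $\T$ be pre-asymptotically stable for a well-posed system $\HS$. Then its basin is open. For each compact subset $K$ of the basin there is $\beta\in\mathcal{KL}$ with the following property. For each $\eps>0$ there is $\delta>0$ such that all solutions to $\HS_\delta$ from $K$ satisfy
\begin{equation}\label{eq:KL}
|x(t,j)|_\T\le\beta(|x(0,0)|_\T,t+j)+\eps .
\end{equation}
In particular, solutions to $\HS$ from $K$ satisfy \eqref{eq:KL} with $\eps=0$. In the global case, $\beta$ can be chosen independent of $K$.
\end{theorem}

A hybrid system is determined by its \emph{flow graph} $\{(x,v):x\in C,\ v\in F(x)\}$ and its \emph{jump graph} $\{(x,x'):x\in D,\ x'\in G(x)\}$. Call a family $\HS^c$, indexed by small $c\ge0$, \emph{nested} if $\HS^0$ is well posed, all maps are locally bounded, and both graphs are closed and decrease to those of $\HS^0$ as $c\searrow0$. The next lemma is a variant of the robustness results in \cite{GT}.

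\begin{lemma}\label{lem:nested}
Let $\HS^c$ be nested, and let $\T$, $K$, $\beta$ be as in Theorem~\ref{thm:KL} for $\HS^0$. For each $\eps>0$ and all small enough $c>0$, the solutions to $\HS^c$ from $K$ satisfy \eqref{eq:KL}.
\end{lemma}

\begin{proof}
Take $\delta$ from Theorem~\ref{thm:KL}, and let $M=\sup_{x\in K}\beta(|x|_\T,0)+\eps+1$. The parts of the graphs of $\HS^c$ over $\{|x|_\T\le M\}$ are compact and decrease to those of $\HS^0$. For small $c$ they therefore lie within $\delta$ of the graphs of $\HS^0$, and so inside the graphs of $(\HS^0)_\delta$. A solution to $\HS^c$ from $K$ thus solves $(\HS^0)_\delta$ up to and including the first time at which $|x|_\T\ge M$. By \eqref{eq:KL}, there is no such time.
\end{proof}

For a closed set $E$, the restriction $\HS|_E$ keeps the pairs $(x,v)$ of the flow graph with $x\in E$ and the pairs $(x,x')$ of the jump graph with $x,x'\in E$. Its nontrivial solutions are those of $\HS$ with values in $E$. If $\HS$ is well posed, so is $\HS|_E$, and the restrictions of $\HS$ to the sublevel sets of a continuous nonnegative function form a nested family.

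\section{Global Uniting Using a Hybrid Supervisor with a Counter}\label{sec:main}

\subsection{Problem statement, solution approach, and assumptions}

Let $f_p,h_0,h_1$ in \eqref{eq:plant} be continuous. For $i\in\{0,1\}$, the controller $\K_i$ has state $\zeta\in\R^{n_c}$ and is given by
\begin{equation}\label{eq:controller}
\begin{aligned}
\dot\zeta&=f_{c,i}(y_i,\zeta), &&(y_i,\zeta)\in C_{c,i},\\
\zeta^+&\in g_{c,i}(y_i,\zeta), &&(y_i,\zeta)\in D_{c,i},\\
u&=\kappa_{c,i}(y_i,\zeta).
\end{aligned}
\end{equation}
Only one controller runs at a time, so the two share the variable $\zeta$. A controller of this form is \emph{well posed} if its flow and jump sets are closed, its flow and output maps are continuous, and its jump map is outer semicontinuous, locally bounded, and nonempty on the jump set. Both $\K_i$ are taken to be well posed.

The plant in closed loop with $\K_i$ is a well-posed system $\HS_i=(C_i,f_i,D_i,g_i)$ with state $x=(\xi,\zeta)$. Its jumps do not change $\xi$. Its target is a nonempty compact set $\T_i=\A_i\times\Phi_i$, and $h_i=0$ on $\A_i$.

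Throughout, the controllers are assumed not to stall: $\R^{n_p}\times\Phi_i\subset C_i\cup D_i$, and every bounded maximal solution to $\HS_i$ is complete. This serves only to guarantee existence and completeness of solutions. A condition of this kind is implicit in \cite{SP}, where solutions are taken to exist from every state.

While $\K_0$ runs, a supervisor can measure
\[
\omega(x):=|h_0(\xi)|+|\zeta|_{\Phi_0}.
\]
A solution to $\HS_0$ is \emph{$c$-quiet} if $\omega\le c$ on its whole domain. For $c\ge0$, our detectability condition is
\begin{center}
(D$_c$)\quad Every $c$-quiet solution to $\HS_0$ is bounded and, if complete, converges to $\T_0$.
\end{center}
If (D$_c$) holds, it also holds for all smaller $c$.

The competing controllers are all well-posed controllers with input $(y_0,y_1)$ and state $(\zeta,\eta)$, where $\eta$ ranges over a closed subset $\Lambda$ of a Euclidean space.

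\begin{definition}\label{def:agree}
Such a controller \emph{agrees with $\K_0$ near} a nonempty compact set $\Psi\subset\Lambda$ if there are $\delta_0>0$ and continuous maps $f_s,g_s$ with the following property. Where $|y_0|+|\zeta|_{\Phi_0}\le\delta_0$ and $|\eta|_\Psi\le\delta_0$, the controller consists of $\K_0$ and a monitor
\[
\dot\eta=f_s(y_0,\zeta,\eta)\ \text{ during flows of }\K_0,\qquad
\eta^+=g_s(y_0,\zeta,\eta)\in\Lambda\ \text{ at jumps of }\K_0,
\]
whose differential equation has local solutions in $\Lambda$ for all continuous signals $(y_0,\zeta)$.
\end{definition}

Elsewhere the controller is arbitrary. We consider the following problem.
\begin{itemize}
\item[($\star$)] Find a well-posed controller and a set $\Psi$ such that:
\begin{enumerate}
\item[(P1)] the controller agrees with $\K_0$ near $\Psi$, and $\T_0\times\Psi$ is asymptotically stable;
\item[(P2)] solutions exist from all points of $\R^{n_p}\times\Phi_0\times\Psi$, and every maximal solution, from any initial state, is complete and bounded and satisfies $|x|_{\T_0}\to0$.
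\end{enumerate}
\end{itemize}
We call ($\star$) \emph{semi-globally solvable} if, for each compact $\M_0\subset\R^{n_p}$, some controller satisfies (P1), and satisfies (P2) for initial states in $\M_0\times\Phi_0\times\Psi$.

\begin{assumption}\label{ass}
\mbox{}
\begin{enumerate}
\item $\T_0$ is asymptotically stable for $\HS_0$, with basin $\B_0$.
\item Every maximal solution to $\HS_1$ is complete and converges to $\T_1$. For each $\eps>0$ there is $\delta>0$ such that the solutions with $h_1(\xi)\equiv0$ and $|x(0,0)|_{\T_1}\le\delta$ satisfy $|x|_{\T_1}\le\eps$.
\item $\A_1\times\Phi_0\subset\B_0$.
\item The constants $\sigma,\bar c$ in \eqref{eq:N} below can be chosen so that every $\bar c$-quiet solution to $\HS_0$ is bounded or complete.
\end{enumerate}
\end{assumption}

By items 1 and 3 and Theorem~\ref{thm:KL}, there always exist $\sigma,\bar c>0$ such that
\begin{equation}\label{eq:N}
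\NN:=(\A_1+\sigma\ball)\times\Phi_0\subset\B_0,\qquad
\omega<\bar c\ \text{ along all solutions to $\HS_0$ from }\NN .
\end{equation}
Hence item 4 holds whenever $\HS_0$ has no finite escape times. The second part of item 2 holds whenever $\T_1$ is stable.

\begin{proposition}\label{prop:SP}
Assumption 3.1 of \cite{SP} implies Assumption~\ref{ass} and {\rm(D$_c$)} for some $c>0$.
\end{proposition}

\begin{proof}
That assumption contains item 1 and the first part of item 2. It also provides functions $V_i$, bounded above and below by $\mathcal K_\infty$ functions of $|x|_{\T_i}$, with
\[
\dot V_i\le-\lambda_iV_i+\gamma_i(|y_i|),\qquad V_i^+\le(1-\lambda_i)V_i+\gamma_i(|y_i|)
\]
along $\HS_i$, where $\lambda_i\in(0,1]$ and $\gamma_i\in\mathcal K$. Finally, it provides $0<\theta_a<\theta_b$ such that $\{V_0\le\theta_b\}\subset\B_0$ and
\begin{equation}\label{eq:SP3}
\gamma_0(|y_0|)<\lambda_0\theta_a
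\end{equation}
along the solutions to $\HS_0$ that start with $\xi$ near $\A_1$ and $\zeta\in\Phi_0$.

If $y_1\equiv0$, then $V_1$ does not increase, which gives the rest of item 2. If $\gamma_0(|y_0|)\le\lambda_0\theta$ along a solution to $\HS_0$, then
\[
V_0(x(t,j))\le\theta+e^{-\lambda_0(t+j)}V_0(x(0,0)).
\]
So solutions with bounded output are bounded, which gives item 4. If $\theta=\theta_a$, a complete solution also enters $\B_0$. This gives item 3, and (D$_c$) whenever $\gamma_0(c)\le\lambda_0\theta_a$.
\end{proof}

\subsection{Proposed Control Strategy}

The supervisor has a mode $q\in\{0,1\}$, a scalar $z\ge0$ and a counter $k\in\N$. Its parameters are thresholds $0<c\le\bar c$ and $c_1>0$, a reset value $z^*>0$, and waiting times $0<T_0\le T_1\le\cdots$. It acts as follows.
\begin{enumerate}
\item[\bf A)] Run $\K_1$ until a waiting time has passed and the filtered output is small.
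\item[\bf B)] Run $\K_0$ while $\omega$ stays below a threshold that shrinks from $\bar c$ to $c$.
\item[\bf C)] If the threshold is reached, return to A) with the next waiting time.
\end{enumerate}

\subsubsection{Supervision of Controller $\K_1$ ($q=1$)}
While $z\ge c_1$, the state $x$ evolves according to $\HS_1$, and
\begin{equation}\label{eq:z1}
\dot z=-z+|y_1|\ \text{ during flows},\qquad z^+=e^{-1}z+|y_1|\ \text{ at jumps of }\K_1 .
\end{equation}
When $z\le c_1$, the following \emph{hand-over} is enabled:
\begin{equation}\label{eq:handover}
\xi^+=\xi,\quad \zeta^+\in\Phi_0,\quad q^+=0,\quad z^+=z^*,\quad k^+=k .
\end{equation}

\subsubsection{Supervision of Controller $\K_0$ ($q=0$)}
Let $\ell(z):=\min\{\bar c,\max\{c,z\}\}$. While $\omega(x)\le\ell(z)$, the state $x$ evolves according to $\HS_0$, and
\begin{equation}\label{eq:z0}
\dot z=-z\ \text{ during flows},\qquad z^+=e^{-1}z\ \text{ at jumps of }\K_0 .
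\end{equation}
When $\omega(x)\ge\ell(z)$, the following \emph{rejection} is enabled:
\begin{equation}\label{eq:reject}
\xi^+=\xi,\quad \zeta^+\in\Phi_1,\quad q^+=1,\quad z^+=c_1e^{T_k},\quad k^+=k+1 .
\end{equation}

\subsubsection{Closed-loop system}
The closed loop $\HS_{cl}$ has state $\chi=(x,q,z,k)$ in
\[
X:=\{\chi:\ q\in\{0,1\},\ x\in C_q\cup D_q,\ z\ge0,\ k\in\N\}.
\]
Define the following subsets of $X$:
\begin{align*}
C_s&:=\{q=0,\ \omega(x)\le\ell(z)\}\cup\{q=1,\ z\ge c_1\},\\
D_s&:=\{q=0,\ \omega(x)\ge\ell(z)\}\cup\{q=1,\ z\le c_1\}.
\end{align*}
Flows occur on $C_s\cap\{x\in C_q\}$ and jumps of $\K_q$ on $C_s\cap\{x\in D_q\}$, both with $q$ and $k$ unchanged. The \emph{switches} \eqref{eq:handover} and \eqref{eq:reject} occur on $D_s$. Where these sets overlap, all options are allowed. The supervisor uses $\xi$ only through $y_q$. A \emph{phase} is a maximal piece of a solution that contains no switch.

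\subsection{Nominal Properties of Closed-loop System}

\begin{theorem}[global uniting]\label{thm:main}
Suppose that Assumption~\ref{ass} holds and that {\rm(D$_c$)} holds for some $c>0$. Let $0<R_0\le R_1\le\cdots$ be any unbounded sequence. Then the parameters of the supervisor can be chosen so that $\HS_{cl}$ is well posed and the set
\[
\A_s:=\A_0\times\Phi_0\times\{0\}\times\{0\}\times\N
\]
has the following properties.
\begin{enumerate}
\item[(a)] For each $\eps>0$ there is $\delta>0$ such that every solution with $|\chi(0,0)|_{\A_s}\le\delta$ has no switch and satisfies $|\chi|_{\A_s}\le\eps$.
\item[(b)] Every maximal solution from $X$ is complete and bounded, has finitely many switches, and converges to $\A_s$.
\item[(c)] If $|(x,z)(0,0)|\le R_n$, then $k\le\max\{k(0,0),n\}+1$ along the solution.
\end{enumerate}
In particular, the supervisor solves Problem~$(\star)$.
\end{theorem}

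The counter records the rejections. By (c), the bound on their number can be made to grow as slowly as desired with the size of the initial state.

\begin{proof}
Fix $\sigma,\bar c$ as in item 4, and decrease $c$ so that $c\le\bar c$. The sets defining the supervisor are closed, its flow and output maps are continuous, and its jump map is a finite union of outer semicontinuous, locally bounded maps on closed sets. So the supervisor and $\HS_{cl}$ are well posed. We first study the two modes separately.

\begin{lemma}\label{lem:one}
Under item 2 of Assumption~\ref{ass}, there are $c_1>0$ and nondecreasing functions $\rho_1,\Theta$ with the following property. If $x$ solves $\HS_1$ with $|x(0,0)|\le s$, and $z\ge0$ obeys \eqref{eq:z1} along $x$, then:
\begin{enumerate}
\item[(i)] $|x|\le\rho_1(s)$;
\item[(ii)] $z$ is bounded, and $z\to0$ if $x$ is complete;
\item[(iii)] if $t+j\ge\Theta(s)$ and $z(t,j)\le c_1$, then $|\xi(t,j)|_{\A_1}\le\sigma$.
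\end{enumerate}
\end{lemma}

\begin{proof}
Let $E=\{|x|_{\T_1}\ge1\}$. By item 2, all solutions to $\HS_1|_E$ are bounded and none is complete. None starts near $\T_1$. Hence $\T_1$ is globally pre-asymptotically stable for $\HS_1|_E$. Let $\beta_1$ be given by Theorem~\ref{thm:KL}. Let $b'\ge1$ bound $|\cdot|_{\T_1}$ on $g_1(D_1\setminus E)$, and put $b=\beta_1(b',0)$.

If $x(t,j)\in E$, consider the longest piece of $x$ in $E$ that ends at $(t,j)$. It starts at time $(0,0)$, on the boundary of $E$, or just after a jump from outside $E$. Therefore, in all cases,
\begin{equation}\label{eq:ub}
|x(t,j)|_{\T_1}\le\max\{\beta_1(|x(0,0)|_{\T_1},t+j),\,b\}.
\end{equation}
This gives (i).

If $|y_1|\le Y$, then \eqref{eq:z1} and $e>2$ give $z(t,j)\le2Y+e^{-(t+j)}z(0,0)$. Along a complete solution $y_1\to0$, so applying this estimate to its tails gives (ii).

For (iii), consider the system formed by $\HS_1$ and \eqref{eq:z1}, and its nested restrictions to $\{0\le z\le c'\}$. For $c'=0$, every nontrivial solution has $h_1(\xi)\equiv0$. By item 2, $\T_1\times\{0\}$ is globally pre-asymptotically stable for that restriction. Apply Lemma~\ref{lem:nested} with $K=\{|x|_{\T_1}\le b,\ 0\le z\le1\}$ and $\eps=\sigma/2$. We obtain $c'\in(0,1]$ and $L\ge1$ such that any piece of length at least $L$ that starts with $|x|_{\T_1}\le b$, and on which $z\le c'$, ends with $|x|_{\T_1}\le\sigma$.

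Put $c_1=c'e^{-L-1}$. By \eqref{eq:ub}, there is a nondecreasing $\Theta\ge L+1$ such that $|x(t',j')|_{\T_1}\le b$ whenever $t'+j'\ge\Theta(s)-L-1$. Let $(t,j)$ be as in (iii). Some piece ending at $(t,j)$ has length in $[L,L+1]$, and it starts with $|x|_{\T_1}\le b$. By \eqref{eq:z1}, $e^{t+j}z(t,j)$ is nondecreasing along the solution, so $z\le c_1e^{L+1}=c'$ on this piece. Hence $|x(t,j)|_{\T_1}\le\sigma$.
\end{proof}

\begin{lemma}\label{lem:zero}
There is a nondecreasing function $\rho_0$ such that $|x|\le\rho_0(s)$ on every phase with $q=0$ that starts with $|(x,z)|\le s$. If the phase is complete, then $(x,z)$ converges to $\T_0\times\{0\}$.
\end{lemma}

\begin{proof}
Nontrivial phases with $q=0$ are solutions to the well-posed system formed by $\HS_0$ and \eqref{eq:z0}, with flow and jump sets intersected with $\{z\ge0,\ \omega(x)\le\ell(z)\}$. By item 1, $\T_0\times\{0\}$ is stable for this system.

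A solution whose domain has a last point is bounded. Any other solution satisfies $\omega\le\ell(z)$ everywhere, so its $x$ component is $\bar c$-quiet. If it is not complete, it is bounded by item 4. If it is complete, then eventually $z\le c$ and $x$ is $c$-quiet, so it is bounded and converges by (D$_c$). Thus $\T_0\times\{0\}$ is globally pre-asymptotically stable, and Theorem~\ref{thm:KL} provides $\rho_0$.
\end{proof}

\emph{Choice of the parameters.} By \eqref{eq:N} and Theorem~\ref{thm:KL}, there is $T^*>0$ such that all solutions to $\HS_0$ from $\NN$ satisfy $\omega<c$ for $t+j\ge T^*$. Put
\begin{equation}\label{eq:zstar}
z^*=\bar c\,e^{T^*}.
\end{equation}
After a hand-over, $\ell(z)=\bar c$ until the phase has length $T^*$, and $\ell(z)\ge c$ always. Consequently:
\begin{equation}\label{eq:final}
\text{a hand-over with }|\xi|_{\A_1}\le\sigma\text{ is followed by no further switch.}
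\end{equation}

Take $c_1$ from Lemma~\ref{lem:one}. Let $\bar\zeta$ bound $|\zeta|$ on $\Phi_0\cup\Phi_1$. We may assume $\rho_0(s),\rho_1(s)\ge s$. Define
\begin{equation}\label{eq:Tk}
\rho(s):=\rho_0\big(\rho_1(s+\bar\zeta)+\bar\zeta+z^*\big),\qquad
T_k:=\Theta\big(\rho^{k+1}(R_k)+\bar\zeta\big),
\end{equation}
where $\rho^m$ is the $m$-th iterate of $\rho$. Since $\rho$ is nondecreasing and $\rho(s)\ge s$, the sequence $T_k$ is nondecreasing. The function $\rho$ does not depend on the waiting times, so the definition is not circular.

\emph{Proof of (c).} Let $|(x,z)(0,0)|\le R_n$ and $k_0=k(0,0)$. Number the rejections $m=0,1,\dots$, and let $s_m$ be the value of $|\xi|$ at rejection $m$. Between consecutive rejections there is one phase with $q=1$, followed by one with $q=0$. Before the first rejection there are at most two such phases. Lemmas~\ref{lem:one}(i) and~\ref{lem:zero} give
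\[
s_0\le\rho(R_n),\qquad s_{m+1}\le\rho(s_m),\qquad\text{hence}\qquad s_m\le\rho^{m+1}(R_n).
\]

Suppose that rejection $m^*:=\max\{0,n-k_0\}$ occurs. Since $m^*\le n$, the next phase starts with $|x|\le\rho^{n+1}(R_n)+\bar\zeta$. Since $k_0+m^*\ge n$, it starts with $z\ge c_1e^{T_n}$. By \eqref{eq:z1}, a hand-over can occur only after this phase has length at least $T_n$. By \eqref{eq:Tk} and Lemma~\ref{lem:one}(iii), that hand-over has $|\xi|_{\A_1}\le\sigma$. By \eqref{eq:final}, there is no further rejection. Hence $k\le k_0+m^*+1$, which is (c).

\emph{Proof of (b).} By (c), a solution has finitely many phases. Each is bounded by the two lemmas, so the solution is bounded.

A bounded maximal solution that is not complete has a last point. This point lies in $X$, because the controllers do not stall. If it lies in $D_s$, a switch extends the solution. Otherwise the inequality defining $C_s$ is strict there, and an initial piece of a nontrivial solution to $\HS_q$ extends the solution. Both cases contradict maximality.

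So the last phase is complete. It cannot have $q=1$, since $z\ge c_1$ would contradict Lemma~\ref{lem:one}(ii). Hence it has $q=0$, and it converges by Lemma~\ref{lem:zero}.

\emph{Proof of (a).} For $\delta<1$ we have $q(0,0)=0$. By item 1, for small $\delta$ the solutions to $\HS_0$ that start within $\delta$ of $\T_0$ satisfy $|x|_{\T_0}\le\eps/2$ and $\omega<c$. Then no switch is enabled and $z$ does not increase, whatever the value of $k$. This proves (a).

Finally, (P1) holds with $\eta=(q,z,k)$, $\Psi=\{(0,0,0)\}$ and $\delta_0<\min\{c,1\}$, and (P2) follows from (b).
\end{proof}

\begin{remark}
By Proposition~\ref{prop:SP}, Theorem~\ref{thm:main} applies under the hypotheses of \cite[Theorem 3.5]{SP}. Unlike the set in that theorem, $\A_s$ is not compact, and no convergence rate uniform in $k(0,0)$ is claimed. Under IOSS, the supervisor of \cite{PT} needs no counter. Without IOSS, compactness may be unattainable, by Theorem~\ref{thm:impossible}.
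\end{remark}

For the converse we use the following condition.
\begin{itemize}
\item[(L)] Every solution to $\K_0$ with $y_0\equiv0$ and values in $\Phi_0$ is the $\zeta$ component of a solution to $\HS_0$ with values in $\T_0$.
\end{itemize}
It holds if some $\xi^*\in\A_0$ satisfies $f_p(\xi^*,\kappa_{c,0}(0,\zeta))=0$ for all $\zeta\in\Phi_0$. Since the stable set $\T_0$ is forward invariant, it also holds for every continuous-time $\K_0$ with locally Lipschitz flow map.

\begin{theorem}[necessary and sufficient conditions]\label{thm:iff}
Suppose that items 1--3 of Assumption~\ref{ass} and {\rm(L)} hold.
\begin{enumerate}
\item[(i)] Problem~$(\star)$ is semi-globally solvable if and only if {\rm(D$_0$)} holds.
\item[(ii)] Suppose also that item 4 holds or that $\A_1\subset\A_0$. Then Problem~$(\star)$ is solvable if and only if {\rm(D$_c$)} holds for some $c>0$.
\end{enumerate}
Condition {\rm(L)} is used only for necessity.
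\end{theorem}

\begin{proof}
\emph{Necessity.} Let a controller satisfy (P1). We claim that, for some $c>0$, every $c$-quiet solution to $\HS_0$ is the $x$ component of a closed-loop solution with $\eta(0,0)\in\Psi$.

For $0\le c\le\delta_0$, define a system $\mathcal G^c$ with state $(\zeta,\eta)$ as follows. At points with $\eta\in\Lambda$ and $|\eta|_\Psi\le\delta_0$, it may flow or jump as $\K_0$ and the monitor do, using any input $y_0$ with $|y_0|+|\zeta|_{\Phi_0}\le c$. Only jumps with $|\zeta^+|_{\Phi_0}\le c$ are kept. The graphs of $\mathcal G^c$ are compact and decrease to those of $\mathcal G^0$, whose flow map is single valued. So the family is nested.

A solution to $\mathcal G^0$ has $y_0\equiv0$ and $\zeta\in\Phi_0$. By (L), it is the controller component of a closed-loop solution with $\xi\in\A_0$. By (P1), $\Phi_0\times\Psi$ is therefore pre-asymptotically stable for $\mathcal G^0$. Lemma~\ref{lem:nested} gives $c\in(0,\delta_0)$ such that the solutions to $\mathcal G^c$ that start within $c$ of $\Phi_0\times\Psi$ satisfy $|\eta|_\Psi\le\delta_0/2$.

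Now drive the monitor by a $c$-quiet solution $x$, starting from $\eta\in\Psi$. Up to and including the first time at which $|\eta|_\Psi\ge\delta_0$, the pair $(\zeta,\eta)$ solves $\mathcal G^c$. So there is no such time, and $|\eta|_\Psi\le\delta_0/2$. As $\Lambda$ is closed, $\eta$ can be continued over the whole domain of $x$. Then $(x,\eta)$ is a closed-loop solution, which proves the claim.

If the controller satisfies (P2), the claim gives (D$_c$). If ($\star$) is semi-globally solvable and $x$ is $0$-quiet, apply the claim to a controller for $\M_0=\{\xi(0,0)\}$. This gives (D$_0$).

\emph{Sufficiency in (ii).} Under item 4, this is Theorem~\ref{thm:main}. If $\A_1\subset\A_0$, stability of $\T_0$ gives \eqref{eq:N} with $\bar c=c$ and small $\sigma$. Then (D$_c$) implies item 4.

\emph{Sufficiency in (i).} Fix $\M_0$, and fix $\sigma,\bar c$ satisfying \eqref{eq:N}. By item 1 and (D$_0$), $\T_0$ is globally pre-asymptotically stable for $\HS_0|_{\{\omega=0\}}$. Apply Lemma~\ref{lem:nested} to the restrictions $\HS_0|_{\{\omega\le c\}}$, with $K=\M_0\times\Phi_0$ and with $\eps$ such that $\T_0+2\eps\ball\subset\B_0$. We obtain $c\in(0,\bar c]$ and $s\ge\max_{x\in K}|x|$ such that the $c$-quiet solutions from $K$ satisfy $|x|\le s$, and the complete ones enter $\B_0$.

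Use our supervisor with this $c$, with $c_1$ from Lemma~\ref{lem:one} and with $z^*$ from \eqref{eq:zstar}. Delete the counter and use the single waiting time $\Theta(s+\bar\zeta)$. Then (P1) holds as before, with $\Psi=\{(q,z)=(0,0)\}$.

Consider a maximal solution from $K\times\Psi$. On its first phase $\omega\le c$, except possibly at a last point that is the initial point or is reached by a jump. So this phase is bounded, with $|\xi|\le s$, and it converges if it is complete. If it ends in a rejection, the next phase is bounded and not complete, by Lemma~\ref{lem:one}. By Lemma~\ref{lem:one}(iii) and \eqref{eq:final}, whose proof does not use item 4, any following phase starts in $\NN$ and is the last. Thus the solution is bounded, so it is complete by the argument for (b), and it converges.
\end{proof}

\subsection{A Design Procedure}

The proof of Theorem~\ref{thm:main} uses only upper bounds on the two loops, which may be conservative.

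\begin{corollary}[design procedure]
Under the hypotheses of Theorem~\ref{thm:main}, the following steps yield a supervisor with properties (a)--(c).
\begin{enumerate}
\item Choose $\sigma,\bar c$ as in item 4, and $c\in(0,\bar c]$ satisfying {\rm(D$_c$)}.
\item Choose $z^*$ as in \eqref{eq:zstar}.
\item Find $c_1,\rho_1,\Theta,\rho_0$ as in Lemmas~\ref{lem:one} and~\ref{lem:zero}, with $\rho_i(s)\ge s$, and define $T_k$ by \eqref{eq:Tk}.
\end{enumerate}
If the counter is deleted and only $T_0$ is used, then the compact set $\T_0\times\{0\}\times\{0\}$ is asymptotically stable, and its basin contains all states with $|(x,z)|\le R_0$.
\end{corollary}

\begin{proof}
Only the last statement needs proof. In the proof of (c) with $n=0$, the first rejection is the last one, so only $T_0$ is needed.
\end{proof}

Since $R_0$ is arbitrary, the last statement recovers the semi-global conclusion of \cite[Theorem 3.5]{SP} under our weaker hypotheses.

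\subsection{Robustness of the Closed-loop System}

Consider actuator errors, model errors and measurement noise:
\begin{equation}\label{eq:pert}
\dot\xi=f_p(\xi,u+d_1)+d_2,\qquad y_0=h_0(\xi)+d_3,\qquad y_1=h_1(\xi)+d_4 .
\end{equation}
The next result shows in particular that small persistent perturbations do not make the counter drift to infinity. Let $\A_s^N:=\A_s\cap\{k\le N\}$.

\begin{theorem}[stability under perturbations]
Take the hypotheses and the supervisor of Theorem~\ref{thm:main}. For each compact $\M\subset X$ there are $N\in\N$ and $\beta\in\mathcal{KL}$ with the following property. For each $\eps>0$ there is $\delta>0$ such that, if $|d_i|\le\delta$ for $i=1,\dots,4$, every solution from $\M$ of the closed loop with \eqref{eq:pert} satisfies
\[
|\chi(t,j)|_{\A_s^N}\le\beta(|\chi(0,0)|_{\A_s},t+j)+\eps .
\]
\end{theorem}

\begin{proof}
Choose $n$ such that $|(x,z)|\le R_n$ and $k\le n$ on $\M$, and put $N=n+1$. By Theorem~\ref{thm:main}, the compact set $\A_s^N$ is asymptotically stable and its basin contains $\M$. On $\M$, the distances to $\A_s$ and $\A_s^N$ coincide. Since the supervisor is well posed, letting each $d_i$ range over $\delta\ball$ defines a nested family indexed by $\delta$. Apply Lemma~\ref{lem:nested}.
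\end{proof}

\section{Examples}\label{sec:examples}

In all examples $u$ is scalar and enters through $v:=\min\{1,\max\{0,u\}\}$. The controllers are static: $\K_0$ is $u=0$ and $\K_1$ is $u=1$. The set $\A_0$ is the origin, an equilibrium for $u=0$, so (L) holds.

\subsection{Stabilization with an unmeasured state}

Consider
\[
\dot a=v-a+(1-v)\psi(a),\qquad \dot r=-r+(1-v)\varphi(a,r),\qquad y_0=a,\quad y_1=0 .
\]
The loop $\HS_1$ is globally exponentially stable at $\A_1=\{(1,0)\}$. In each case below, $\HS_0$ has linearization $-I$ at the origin, and its solution from $\A_1$ is $(e^{-t},0)$. So items 1--3 of Assumption~\ref{ass} hold.

\emph{1) Global uniting without OSS.} Let $m(a)=\max\{0,-4a-1\}$, $\psi=-m/2$ and $\varphi=2m(a)r$. The loop $\HS_0$ has no finite escape times, and it reads $\dot a=-a$, $\dot r=-r$ for $a\ge-1/4$. So item 4 and (D$_{1/4}$) hold, and Theorem~\ref{thm:main} applies. However, $(-1/2,e^t)$ is an unbounded solution with zero input and constant outputs. Hence $\HS_0$ is not OSS and the plant is not IOSS, so the results of \cite{PT,SP} do not apply.

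\emph{2) Semi-global but not global uniting.} Let $\psi=0$ and $\varphi=3r\min\{1,|ar|\}$. Item 4 and (D$_0$) hold. For every $c>0$, the solution $(ce^{-t},e^{2t}/c)$ is $c$-quiet and unbounded. By Theorem~\ref{thm:iff}, Problem~($\star$) is semi-globally solvable but not solvable.

\emph{3) Item 4 cannot be omitted.} Let $\psi=0$ and $\varphi=r^2\max\{0,2a-1\}$. Then (D$_{1/2}$) holds. Suppose that a controller solves ($\star$), and take a maximal solution with $(a,r)(0,0)=(1,0)$. Let $t_1$ be the first time at which $a=3/4$, and put $g=(1-v)(2a-1)$. Then $I:=\int_0^{t_1}e^{-t}g\,dt>0$, since otherwise $v=1$ almost everywhere and $a$ stays at $1$. The state $r$ affects neither $a$ nor the controller, so the same signals are possible with $r(0,0)>1/I$. But $\frac{d}{dt}(e^{-t}/r)=-e^{-t}g$, so $r$ then escapes before $t_1$. This contradicts (P2).

\subsection{An obstruction to compact global attractors}

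Let $\sat(s)=\max\{-1,\min\{1,s\}\}$, let $J$ be the planar rotation by $\pi/2$, and put
\[
\nu(r)=\frac1{1+|r|},\qquad \mu(r)=\min\{1,\max\{0,|r|-1\}\}.
\]
Consider the plant with state $\xi=(a,p,r,w)\in\R^3\times\R^2$, outputs $y_0=y_1=a$, and dynamics
\begin{equation}\label{eq:cex}
\begin{aligned}
\dot a&=-\big(v+\max\{0,1-|a|\}\big)\sat(a)+d,\qquad d:=6\mu(r)\max\{0,2w_1-1\},\\
\dot p&=\nu(r)v(1-p)-(1-v)p,\\
\dot r&=v(1-2p)\sat(r)-\nu(r)^3r,\\
\dot w&=\max\{\nu(r),w_1\}Jw+\big(2\mu(r)-1-|w|^2\big)w .
\end{aligned}
\end{equation}
The right-hand side is locally Lipschitz. For every input, $p$ and $w$ stay bounded while $a$ and $r$ grow at most linearly, so the plant is forward complete. The obstruction below thus differs from the finite-escape obstruction of \cite{MPD}.

When $r$ is large, the hidden oscillator $w$ kicks the output at long intervals. A controller with a compact attractor returns near that attractor between kicks. It must answer each kick with a burst of control, and these bursts increase $r$.

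\begin{theorem}[no compact global attractor]\label{thm:impossible}
The plant \eqref{eq:cex} and the controllers $\K_0,\K_1$ satisfy Assumption 3.1 of \cite{SP}, with $\A_0=\{0\}$ and $\A_1=\{(0,1,0,0)\}$. In particular, Theorem~\ref{thm:main} applies. However, no well-posed hybrid controller with input $a$, whose flow and jump sets are not both empty, renders a compact set $\{0\}\times\Psi$ globally asymptotically stable.
\end{theorem}

\begin{proof}
\emph{Step 1: the hypotheses of \cite{SP}.} For constant $v$, the subsystem $(p,r,w)$ is autonomous. Moreover, $|w|$ decays exponentially while $|r|\le1$.

For $v=0$, both $|p|$ and $|r|$ decrease to zero, so the subsystem is globally asymptotically stable at the origin. For $v=1$, the at most linear growth of $r$ gives $\int_0^\infty\nu(r)\,dt=\infty$, so $|p-1|$ decreases to zero. Once $p\ge1/2$, $|r|$ decreases to zero. So the subsystem is globally asymptotically stable at $(1,0,0)$.

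The remaining state $a$ is the output. Hence both loops satisfy an estimate $|\xi(t)|_{\A_i}\le\beta(|\xi(0)|_{\A_i},t)+|y_i(t)|$ and are OSS. A locally Lipschitz OSS system with smooth output has an exponential-decay OSS-Lyapunov function \cite{SW}, so functions $V_i$ as in the proof of Proposition~\ref{prop:SP} exist.

For $v=1$, eventually $d=0$, so $a\to0$ and $\A_1$ is globally attractive. For $v=0$, if initially $|r|\le1$ and $|a|<1$, then $d\equiv0$ and $|a|$ decreases to zero. So the origin is asymptotically stable, and $\{V_0\le\theta_b\}\subset\B_0$ for small $\theta_b$. For the same reason, for any $\theta_a\in(0,\theta_b)$, inequality \eqref{eq:SP3} holds along all solutions from a small neighborhood of $\A_1$. This verifies the assumption.

\emph{Step 2: the kick.} Suppose that a controller with state $\eta$ renders $\{0\}\times\Psi$ globally asymptotically stable. By Theorem~\ref{thm:KL}, the closed loop satisfies a global $\mathcal{KL}$ estimate. Let
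\[
Q:=\{(a,\eta):\ |a|\le1,\ |\eta|_\Psi\le1\}.
\]
The variables $(p,r,w)$ act on $(a,\eta)$ only through $d$. The interval $0\le p\le1$ is invariant, and on it $|\dot r|\le2$.

While $r\ge2$, the circle $w=(\cos\phi,\sin\phi)$ is invariant, with $\dot\phi=\max\{\nu(r),\cos\phi\}$. On this circle $d$ vanishes outside the arc $|\phi|\le\pi/3$, and $\dot\phi=\cos\phi$ on that arc. Crossing the arc therefore produces a pulse $d^*(t)$ that does not depend on $r$. Its duration and area are
\[
T_d=\int_{-\pi/3}^{\pi/3}\frac{d\phi}{\cos\phi}=2\ln(2+\sqrt3)<3,\qquad
\int_0^{T_d}d^*\,dt=6\Big(\frac{4\pi}3-T_d\Big)>9 .
\]

\emph{Step 3: the response to a kick.} Let $(a,\eta)$ start in $Q$ and be driven by $d^*$. With the resulting signal $v$, solve the last three equations of \eqref{eq:cex} from $p=0$, $r=10$, $\phi=-\pi/3$. Then $r\ge4$ on $[0,T_d]$, so these equations reproduce $d^*$. We obtain a closed-loop solution from a fixed compact set. By the $\mathcal{KL}$ estimate, $(a,\eta)$ ends the pulse in a fixed compact set $Q'$. Since $\dot a\ge-2+d$, it ends the pulse with $a\ge-1-6+9=2$.

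Next, let $(a,\eta)$ start in $Q'$ and be driven by $d=0$. Let $\hat p$ solve $\dot{\hat p}=v-\hat p$ from a point of $[0,1]$. Since $\nu(0)=1$, setting $(p,r,w)=(\hat p,0,0)$ again gives a closed-loop solution from a fixed compact set. Hence there is $T>0$, the same for all such responses, with
\begin{equation}\label{eq:settle}
(a,\eta)\in Q\quad\text{and}\quad \hat p\le1/8\qquad\text{whenever }t\ge T .
\end{equation}
For $a\ge1$ and $d=0$ we have $\dot a=-v$. So a response that starts with $a\ge2$ satisfies
\begin{equation}\label{eq:effort}
\int_0^Tv\,dt\ge1 .
\end{equation}

\emph{Step 4: a solution that does not converge.} Put $R=8(T+4)$. Call a closed-loop state \emph{primed} if
\[
(a,\eta)\in Q,\qquad 0\le p\le1/8,\qquad r\ge R,\qquad |w|=1,\qquad \phi\equiv-\pi/3\pmod{2\pi}.
\]
Some complete solution converges to $\{0\}\times\Psi$, so $Q$ meets the flow or jump set of the controller. Hence there is a maximal solution from a primed state. It converges, so there is a first time $t_*$ at which $r=R-1$. Up to $t_*$ we have $\nu(r)\le1/R$ and $|w|=1$.

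Consider one revolution of $\phi$ that begins at a primed state, cut off at $t_*$ if necessary. It consists of the pulse $d^*$ followed by an interval on which $d=0$. During the first $T_d+T$ units of time, $\dot p\le1/R$ gives
\[
p\le\frac18+\frac{T+3}{R}\le\frac14 .
\]
For later times, start $\hat p$ at the end of the pulse with $\hat p=p$. Since $\dot p\le v-p$, we get $p\le\hat p\le1/8$ from \eqref{eq:settle}. So $p\le1/4$ throughout the revolution. Using $\nu(r)^3r\le\nu(r)^2$ and $\nu(r)\le\dot\phi$, we obtain
\begin{equation}\label{eq:gain}
\dot r\ge\frac v2-\frac{\dot\phi}R .
\end{equation}
Thus $r\ge R-2\pi/R>R-1$ throughout, and the revolution is completed before $t_*$.

Crossing the arc $[\pi/2,3\pi/2]$ takes at least $\pi R>T$ units of time. So \eqref{eq:settle} and \eqref{eq:effort} apply within the revolution. At its end, $(a,\eta)\in Q$ and $p\le1/8$, and by \eqref{eq:gain} $r$ has increased by at least $1/2-2\pi/R>0$. The state is therefore primed again.

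By induction, infinitely many revolutions, each lasting at least $\pi R$, are completed before the finite time $t_*$. This is a contradiction.
\end{proof}

\section{Conclusion}

Under Assumption~\ref{ass} and small-output detectability, a supervisor with one logic variable, one scalar filter and one counter unites two output-feedback hybrid controllers from every initial condition. These hypotheses are strictly weaker than those of the semi-global theorem of \cite{SP}. Under Assumption~\ref{ass} and (L), small-output detectability characterizes solvability of Problem~($\star$), and zero-output detectability characterizes its semi-global version. The stabilized set is not compact, and for the plant \eqref{eq:cex} no well-posed controller can make it so. We have not characterized the plants for which a compact global attractor is attainable.

\end{document}
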